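# A SHARP BANDWIDTH THRESHOLD FOR THE KERNEL MODE ESTIMATOR IN HIGH DIMENSION AND THE FAILURE OF CROSS-VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parzen's mode estimator maximizes a kernel density estimate. We study it for the Gaussian kernel when the sample size $n$ and the dimension $d$ both tend to infinity. For strongly log-concave densities with bounded condition number and $\log n=O(d)$, we prove a sharp transition in the bandwidth. Below the critical bandwidth the estimator collapses onto an observation. Above it, the estimator concentrates at the mode of the smoothed density. For normal data with identity covariance, the critical value is $h^2=1/(n^{2/d}-1)$, and we find the exact error above it. For the same data and arbitrary growth of $n$, least squares cross-validation gives vanishing squared error per coordinate if $n^{2/d}(\log d)/d$ stays above $c_*=\frac14-\frac1{2e}$, and fails if it stays below. It therefore needs superexponentially many observations. Another data-driven bandwidth succeeds on the whole class as soon as $(\log n)/d\to\infty$. The results are applied to a recent conjugate gradient experiment with $d=n$.

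## 1. Introduction

The mode of a density is a basic measure of location, and estimating it leads to an unconstrained optimization problem. Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$ with mode $\theta$. For a bandwidth $h$, put $s=h^2$ and

$$k_s(x,x')=e^{-\|x-x'\|^2/(2s)},\qquad S_s(x)=\sum_{i=1}^n k_s(x,X_i).$$

The Gaussian kernel density estimate is a multiple of $S_s$. The kernel mode estimator is any solution

$$\hat\theta_s\in\arg\max\{S_s(x):x\in\mathbb R^d\}.\tag{1.1}$$

Parzen [16] proved consistency and asymptotic normality of such estimators on the line. Eddy [8] and Romano [17] refined his results. Konakov [10], Samanta [18] and Mokkadem and Pelletier [15] treated the multivariate case; see the survey [7]. The bandwidth is often chosen by least squares cross-validation [5], which Stone [19] proved to be asymptotically optimal for the density. Arias-Castro, Qiao and Zheng [1] note that, for twice differentiable densities, this choice also appears to give the minimax rate for the mode. In all these works $d$ is fixed.

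Recently, Mehamdia, Chaib and Bechouat [13] proposed two conjugate gradient methods, MCB1 and MCB2, and used them to solve (1.1) with a cross-validated bandwidth. Their model has $n$ standard normal observations in $\mathbb R^n$, with $n$ up to 340. Such methods make large dimensions computationally accessible, but the classical theory does not say whether the solution of (1.1) then estimates $\theta$.

The closest high-dimensional results come from statistical physics. Biroli and Mézard [3] described three regimes for the value of a kernel estimate at a typical point when $n$ is exponential in $d$. Lucibello and Mézard [11] studied when an individual observation can be retrieved by local optimization of a similar function. Biroli et al. [2] found a collapse time for diffusion models which, for normal data, corresponds to $h^2=1/(n^{2/d}-1)$. To our knowledge, neither the location of the global maximum nor the cross-validated mode has been determined in growing dimension.

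The aim of this paper is to determine both. We call an estimator *consistent* if its squared error divided by $d$ tends to zero in probability. This only asks it to beat a single observation by an unbounded factor. For densities $e^{-\varphi}$ with $I\preceq\nabla^2\varphi\preceq\kappa I$, $\kappa$ fixed, and $n,d\to\infty$, we prove the following.

1. If $\log n=O(d)$, there is a sharp transition where $\max_x\mathbb ES_s(x)=1$. Below it, $\hat\theta_s$ is essentially an observation and is inconsistent. Above it, $\hat\theta_s$ is within squared distance $O_P(dn^{-\delta})$ of the smoothed mode, for some $\delta>0$. The smoothed mode equals $\theta$ when $f$ is symmetric (Theorem 3.1).
2. An explicit data-driven bandwidth is consistent if $f$ is symmetric or if $(\log n)/d\to\infty$. For $\kappa>1$, no estimator is consistent on the whole class when $\log n=O(d)$ (Theorem 3.2).
3. For $N(\theta,I)$ data, least squares cross-validation becomes consistent at $n=\big((c_*+o(1))\,d/\log d\big)^{d/2}$, where $c_*=\frac14-\frac1{2e}$ (Theorem 4.1).

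Section 2 defines the estimators and proves a uniform upper bound for $S_s$. Section 3 locates the global maximum, and Section 4 treats cross-validation. Section 5 returns to the experiment of [13], and Section 6 concludes.

## 2. The kernel mode estimators

The following assumption holds throughout.

**Assumption 2.1.** We have $n\to\infty$ and $d=d_n\to\infty$. The density $f=f_n$ belongs to the class $\mathcal F_\kappa$ of densities $e^{-\varphi}$ with $\varphi\in C^2$ and $I\preceq\nabla^2\varphi\preceq\kappa I$, where $\kappa\ge1$ is fixed.

The class $\mathcal F_1$ consists of the laws $N(\theta,I)$, which we call *normal*. We write "whp" for "with probability tending to one". Statements about a maximizer or minimizer hold for all of them. Put

$$\Lambda_s(x)=\mathbb ES_s(x),\qquad \lambda(s)=\max_x\Lambda_s(x).$$

The function $\lambda$ increases continuously from $0$ to $n$. We often use the fact that $S_s(x)$ increases with $s$.

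### 2.1. Algorithms

Two rules for the bandwidth are considered. Put $z=n^{-2/d}$ and

$$U(s)=\Big(\frac2s\Big)^{d/2}\frac1{n(n-1)}\sum_{i\ne j}k_s(X_i,X_j).$$

The least squares cross-validation criterion, multiplied by $(4\pi)^{d/2}$, is

$$V(s)=(z/s)^{d/2}+(1-1/n)\,U(2s)-2U(s).\tag{2.1}$$

Almost surely, $V$ tends to $+\infty$ at $0$ and tends to $0$ from below at infinity. So it has a negative minimum.

**CV Algorithm**

**Step 1.** Choose a global minimizer $\hat s$ of $V$.

**Step 2.** Return a global maximizer $\hat\theta^{\rm CV}$ of $S_{\hat s}$.

**PH (peak height) Algorithm**

**Step 1.** Choose the smallest $\tilde s$ such that $\max_xS_{\tilde s}(x)\ge(\log n)^2$.

**Step 2.** Return a global maximizer $\hat\theta^{\rm PH}$ of $S_{\tilde s}$.

### 2.2. The uniform upper bound

We use two standard facts about a density $e^{-W}$ with $aI\preceq\nabla^2W\preceq bI$. Its covariance lies between $I/b$ and $I/a$, by the Cramér–Rao and Brascamp–Lieb inequalities. Also, $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2/a$ for smooth $g$ [6].

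– The first lemma describes the expected estimate. Here $X$ denotes an observation from $f$.

**Lemma 2.1.** *The function $\Lambda_s$ has a unique maximizer $\theta_s$, and*

$$\frac1{1+s}I\preceq-\nabla^2\log\Lambda_s\preceq\frac1{s+1/\kappa}I,\tag{2.2}$$

$$n\Big(1+\frac1s\Big)^{-d/2}\le\lambda(s)\le n\Big(1+\frac1{\kappa s}\Big)^{-d/2},\tag{2.3}$$

$$n\,\mathbb E\big[k_s(\theta_s,X)\|X-\theta_s\|^2\big]\le d\lambda(s),\qquad\|\theta_s-\theta\|^2\le\kappa^2ds.\tag{2.4}$$

*If $f$ is symmetric about $\theta$, then $\theta_s=\theta$. For all $c\in\mathbb R^d$ and $t>0$,*

$$\mathbb P(\|X-c\|^2\le td)\le(e\kappa t)^{d/2}.\tag{2.5}$$

*Proof.* Let $\pi_x$ be the law with density proportional to $f(\cdot)k_s(x,\cdot)$, and let $\Sigma_x$ be its covariance. Then

$$\nabla\log\Lambda_s(x)=\frac{\mathbb E_{\pi_x}X-x}{s}=-\mathbb E_{\pi_x}\nabla\varphi,\qquad-\nabla^2\log\Lambda_s(x)=\frac Is-\frac{\Sigma_x}{s^2}.$$

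Since $(\kappa+1/s)^{-1}I\preceq\Sigma_x\preceq(1+1/s)^{-1}I$, we obtain (2.2). Uniqueness and the symmetric case follow. By (2.2), $\Lambda_s$ lies between two Gaussian functions centered at $\theta_s$. Integrating them and using $\int\Lambda_s=n(2\pi s)^{d/2}$ gives (2.3).

The law $\pi_{\theta_s}$ has mean $\theta_s$ and total variance at most $d\min(1,s)$, which gives the first part of (2.4). The mean of $\nabla\varphi$ under this law is zero. Hence $\|\theta_s-\theta\|\le\|\nabla\varphi(\theta_s)\|\le\kappa\sqrt{ds}$.

Finally, $f\le(\kappa/2\pi)^{d/2}$, and a ball of squared radius $td$ has volume at most $(2\pi et)^{d/2}$. This gives (2.5). ∎

Let $k_{(1)}(x)\ge k_{(2)}(x)\ge\cdots$ be the terms of $S_s(x)$ in decreasing order, and put $R_p(x)=\sum_{j\ge p}k_{(j)}(x)$.

– The next lemma is the main tool. After its largest terms are removed, the estimate is bounded everywhere by a multiple of a Gaussian function of height $\lambda(s)$. Counting tuples of distinct indices is a familiar device for upper tails; see [9].

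**Lemma 2.2.** *Let $p\ge1$ be an integer and $\eta,\gamma\in(0,1)$. With probability at least $1-\gamma$, for all $x\in\mathbb R^d$,*

$$R_p(x)\le\gamma^{-1/p}\Big(1+\frac1{\eta s}\Big)^{d/(2p)}\lambda(s)\exp\Big(-\frac{(1-\eta)\|x-\theta_s\|^2}{2(1+s)}\Big).$$

*Proof.* Translate so that $\theta_s=0$, and put $\beta=(1-\eta)/(1+s)$. For an ordered tuple $J$ of $p$ distinct indices, let

$$g_J(x)=e^{p\beta\|x\|^2/2}\prod_{i\in J}k_s(x,X_i).$$

Sum over the indices of $J$ one at a time. Each sum omits at most $p-1$ terms of $S_s(x)$, so

$$e^{p\beta\|x\|^2/2}R_p(x)^p\le\sum_Jg_J(x).$$

Each $g_J$ is a multiple of a normal density with covariance $I/(p(1/s-\beta))$. Its supremum is therefore a fixed multiple of its integral:

$$\sup_xg_J(x)=\Big(\frac{p(1/s-\beta)}{2\pi}\Big)^{d/2}\int g_J.$$

By independence and (2.2),

$$\mathbb E\sum_Jg_J(x)\le e^{p\beta\|x\|^2/2}\Lambda_s(x)^p\le\lambda(s)^pe^{-p\eta\|x\|^2/(2(1+s))}.$$

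Integration gives

$$\mathbb E\sup_x\,e^{p\beta\|x\|^2/2}R_p(x)^p\le\lambda(s)^p\Big(\frac{(1/s-\beta)(1+s)}{\eta}\Big)^{d/2}=\lambda(s)^p\Big(1+\frac1{\eta s}\Big)^{d/2}.$$

Markov's inequality completes the proof. ∎

## 3. The global maximum

The threshold theorem needs one more assumption.

**Assumption 3.1.** There is a constant $B$ such that $\log n\le Bd$.

Under this assumption, put $\delta=e^{-6B-1}/\kappa$. By (2.5),

$$\mathbb P(\|X-c\|^2\le\delta d)\le n^{-3}\quad\text{for every }c.\tag{3.1}$$

– The following lemma controls the random part of the Hessian, with a constant independent of $d$.

**Lemma 3.1.** *Let $F=S_s-\Lambda_s$ and $\lambda'=n\,\mathbb Ek_s(\theta_s,X)^{3/2}$. For an absolute constant $C$,*

$$\mathbb E\sup_{\|x-\theta_s\|^2\le s}\|\nabla^2F(x)\|_{\rm op}\le C\sqrt{\lambda'}/s.$$

*Proof.* Take $\theta_s=0$ and write $k_i=k_s(0,X_i)$. Then $F(x)=e^{-\|x\|^2/(2s)}G(x)$, where

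$$G(x)=\sum_{j\ge0}\frac{\langle T_j,x^{\otimes j}\rangle}{j!\,s^j},\qquad T_j=\sum_i\big(k_iX_i^{\otimes j}-\mathbb E\,k_iX_i^{\otimes j}\big).$$

Since $k_i^{1/2}\|X_i\|^{2j}\le(4s)^jj!$, the Hilbert–Schmidt norm satisfies $\mathbb E\|T_j\|^2\le\lambda'(4s)^jj!$. For $l=0,1,2$, the expected supremum of $\|\nabla^lG\|$ on the ball is thus at most

$$s^{-l/2}\sqrt{\lambda'}\,\sum_{j\ge0}(j+1)^l\,2^j/\sqrt{j!}.$$

The $l$th derivative of $e^{-\|x\|^2/(2s)}$ has norm $O(s^{-l/2})$ on the ball. The product rule gives the result. ∎

– We can now prove the transition.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let $s=s_n$ be deterministic.*

*(i) Suppose $\limsup\lambda(s)<1$. Then $s\le d/(2\log n)$ eventually. Whp, simultaneously for all $s'\le s$,*

$$\min_i\|\hat\theta_{s'}-X_i\|^2=o(s)\qquad\text{and}\qquad\|\hat\theta_{s'}-\theta\|^2\ge\delta d/2.$$

*(ii) Suppose $\liminf\lambda(s)>1$. Then $\|\hat\theta_s-\theta_s\|^2=O_P(dn^{-\delta})$.*

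*(iii) For normal data, $\lambda(s)=1$ exactly when $s=1/(n^{2/d}-1)$. In case (ii),*

$$\|\hat\theta_s-\theta\|^2=(1+o_P(1))\,\frac dn\Big(1+\frac1{s(s+2)}\Big)^{d/2+1}.\tag{3.2}$$

*Proof.* Write $\lambda=\lambda(s)$, $D=d/s$ and $r(x)=\|x-\theta_s\|^2/(4(1+s))$. By (2.3),

$$\lambda\ge ne^{-D/2}.\tag{3.3}$$

By (3.1), whp the observations are at distance at least $\sqrt{\delta d}$ from each other, from $\theta$ and from $\theta_s$. Then $k_{(2)}(x)\le e^{-\delta D/8}$ for every $x$.

Apply Lemma 2.2 with $\eta=1/2$, $\gamma=1/n$ and $p=\lceil(D+\log n)^2\rceil$. The factor in front of $\lambda$ is at most $e^{(D+\log n)/p}=1+o(1)$. If $D\ge\log n$, then $p\,e^{-\delta D/8}\to0$. If $D<\log n$, then $\lambda\ge\sqrt n$ by (3.3), so $p=o(\lambda)$. In both cases, whp and uniformly in $x$,

$$S_s(x)\le k_{(1)}(x)+\lambda e^{-r(x)}+o(1+\lambda).\tag{3.4}$$

*Part (i).* Here (3.3) gives $D\ge2\log n$. Let $x=\hat\theta_{s'}$. Then $S_s(x)\ge S_{s'}(x)\ge1$, so (3.4) shows that $k_{(1)}(x)$ is bounded away from zero. Hence $x$ is within squared distance $O(s)=o(d)$ of an observation.

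It follows that $\|x-\theta\|^2$ and $\|x-\theta_s\|^2$ are at least $\delta d/2$. In particular $r(x)\to\infty$. A second use of (3.4) gives $k_{(1)}(x)\to1$, which proves (i).

*Part (ii).* Since $\lambda\ge1$, the upper bound in (2.3) and Assumption 3.1 show that $s$ is bounded away from zero. By (3.3) and $\lambda\ge\lambda^a$,

$$e^{-aD/2}/\lambda\le n^{-a}\qquad(0<a\le1).\tag{3.5}$$

Splitting at $\|X-\theta_s\|^2=\delta d$ gives $\lambda'\le n^{-2}+\lambda e^{-\delta D/4}$. Thus $\lambda'=o(\lambda^2)$ by (3.5). The variance of $S_s(\theta_s)$ is at most $\lambda'$, so $S_s(\theta_s)=(1+o_P(1))\lambda$. By (3.4), the point $x=\hat\theta_s$ satisfies

$$(1-o_P(1))\lambda\le k_{(1)}(x)+\lambda e^{-r(x)}.\tag{3.6}$$

By passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded. In the first case, (3.6) gives $r(x)=o_P(1)$.

In the second case $D\to\infty$, and $e^{-r(x)}\ge1-1/\lambda-o_P(1)$ is bounded away from zero. So $\|x-\theta_s\|^2=O(s)=o(d)$ whp. Then $x$ is far from every observation and $k_{(1)}(x)\le e^{-\delta D/8}\to0$. Again (3.6) gives $r(x)=o_P(1)$.

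In both cases $\|x-\theta_s\|^2=o_P(s)$, and (2.2) gives $\Lambda_s(x)=(1+o_P(1))\lambda$. Since $\nabla S_s(x)=0$ and $\nabla\Lambda_s(\theta_s)=0$, Lemma 3.1 gives

$$\|\nabla\Lambda_s(x)+\nabla S_s(\theta_s)\|=\|\nabla F(x)-\nabla F(\theta_s)\|=o_P(\lambda/s)\,\|x-\theta_s\|.$$

By (2.2), $\|\nabla\Lambda_s(x)\|\ge\Lambda_s(x)\|x-\theta_s\|/(1+s)$, with equality for normal data. Hence

$$\|x-\theta_s\|\le(1+o_P(1))\frac{1+s}{s\lambda}\|Y_1+\dots+Y_n\|,\qquad Y_i=k_s(\theta_s,X_i)(X_i-\theta_s),\tag{3.7}$$

and equality holds for normal data. The $Y_i$ are independent and centered. The same splitting as before, with (2.4), gives

$$n\,\mathbb E\|Y_1\|^2\le d\big(n^{-2}+\lambda e^{-\delta D/2}\big).$$

Now (3.5) and (3.7) prove (ii).

*Part (iii).* For normal data (2.3) is an equality, which gives the critical value. Gaussian integration gives

$$\mathbb E\|Y_1\|^2=\Big(1+\frac2s\Big)^{-d/2}\frac{ds}{s+2},\qquad\mathbb E\|Y_1\|^4=\Big(1+\frac4s\Big)^{-d/2}\frac{d(d+2)s^2}{(s+4)^2}.$$

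The law of $Y_1$ is rotation invariant. So the variance of $\|\sum_iY_i\|^2$, divided by its squared mean, is at most

$$\frac2d+\frac{\mathbb E\|Y_1\|^4}{n(\mathbb E\|Y_1\|^2)^2}\le\frac2d+\frac3\lambda\Big(1-\frac s{(s+1)(s+4)}\Big)^{d/2}.$$

Since $s$ is bounded below, the last power is at most $e^{-cD}$ for some $c>0$. The bound tends to zero by (3.5). We may therefore replace $\|\sum_iY_i\|^2$ by $n\,\mathbb E\|Y_1\|^2$ in (3.7), which gives (3.2). ∎

– The next theorem shows that a suitable bandwidth can be chosen from the data.

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*(i) The estimator $\hat\theta^{\rm PH}$ is consistent if $f$ is symmetric about $\theta$, or if $(\log n)/d\to\infty$.*

*(ii) If $\kappa>1$ and Assumption 3.1 holds, no estimator is consistent for all sequences of densities in $\mathcal F_\kappa$.*

*Proof.* (i) Put $M=(\log n)^2$ and define $s$ by $\lambda(s)=2M$. For large $n$ we have $2M\le\sqrt n$, and (2.3) gives

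$$s\le\frac1{n^{1/d}-1}\le\frac d{\log n},\qquad\Big(1+\frac2s\Big)^{d/2}\le\Big(1+\frac1{\kappa s}\Big)^{\kappa d}\le n^{2\kappa}.$$

The variance of $S_s(\theta_s)$ is at most $2M$, so $S_s(\theta_s)\ge M$ whp. Hence $\tilde s\le s$ and $S_s(\hat\theta^{\rm PH})\ge M$.

Lemma 2.2, with $\eta=1/2$, $\gamma=1/n$ and $p=\lceil M/2\rceil$, gives whp

$$M\le M/2+3M\exp\big(-\|\hat\theta^{\rm PH}-\theta_s\|^2/(4(1+s))\big).$$

Thus $\|\hat\theta^{\rm PH}-\theta_s\|^2=O(1+s)=o(d)$. For symmetric $f$ we have $\theta_s=\theta$. If $(\log n)/d\to\infty$, then $s\to0$ and (2.4) applies.

(ii) We use Le Cam's two-point argument, as in [1]. Put $\rho=\sqrt{\delta d}$. Fix a smooth function $\zeta$ with $\zeta(0)=1$ that vanishes on $[1,\infty)$. Up to additive constants, let

$$\varphi_0(x)=\tfrac{\kappa+1}4\|x\|^2,\qquad\varphi_1(x)=\varphi_0(x)+\epsilon\rho\,x_1\,\zeta(\|x\|^2/\rho^2).$$

The Hessian of the added term has norm at most $C\epsilon$, with $C$ independent of $d$. So both densities lie in $\mathcal F_\kappa$ for a small fixed $\epsilon$. Since $\|\nabla\varphi_1(0)\|=\epsilon\rho$, their modes are at distance at least $\epsilon\rho/\kappa$.

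The two densities are proportional outside the ball of radius $\rho$. By (3.1), the laws of the two samples are within total variation distance $n^{-2}$. No estimator can then be consistent for both. ∎

## 4. Cross-validation

We first consider the whole class $\mathcal F_\kappa$. We include likelihood cross-validation, which maximizes $\sum_i\log\big(s^{-d/2}\sum_{j\ne i}k_s(X_i,X_j)\big)$.

**Lemma 4.1.** *Under Assumption 2.1, both forms of cross-validation choose $s<10$ whp. If $\log n=o(d)$, both give inconsistent mode estimators.*

*Proof.* Let $\bar D$ be the average of $\|X_i-X_j\|^2$ over $i\ne j$. It is at most $\frac2{n-1}\sum_i\|X_i-\mathbb EX\|^2$. Each summand has mean at most $d$ and variance at most $4d$, so $\bar D\le3d$ whp.

Jensen's inequality then gives $U(5)\ge5^{-d/2}(2e^{-3/5})^{d/2}$, and $2e^{-3/5}>1.09$. The first two terms of (2.1) add up to at most $s^{-d/2}$. Hence $V(5)\le-(1.09/5)^{d/2}$. For $s\ge10$ we have $V(s)\ge-2\cdot5^{-d/2}$, which is larger when $d$ is large.

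For the likelihood criterion, the first order condition reads $ds=n^{-1}\sum_i\sum_{j\ne i}w_{ij}\|X_i-X_j\|^2$. For each $i$, the weights $w_{ij}\propto k_s(X_i,X_j)$ sum to one and decrease with the distance. So $ds\le\bar D\le3d$.

If $\log n=o(d)$, then $\lambda(10)\to0$ by (2.3), and Theorem 3.1(i) applies. ∎

In the rest of this section the data are $N(0,I)$. Recall that $z=n^{-2/d}$, and put

$$y=dz,\qquad q=\frac s{1+s},\qquad\text{so that}\qquad\lambda(s)=(q/z)^{d/2}.$$

– The next lemma locates the least squares bandwidth for all sample sizes.

**Lemma 4.2.** *(i) If $z\to z_\infty\in(0,1]$, there is a constant $b$ such that $\lambda(b)\to0$ and $\hat s\le b$ whp.*

*(ii) If $z\to0$, there are deterministic $\lambda_0$ and $s_\pm$ such that $\lambda(s_\pm)=4^{\pm1}\lambda_0$, $s_-\ge z/2$, $s_+\to0$, and $\hat s\in[s_-,s_+]$ whp. Moreover, $s_\pm\sim z$ when $z\ge d^{-3}$, and*

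$$\lambda_0=z^{-1}e^{-(1/4+o(1))y}\ \text{ if }y\ge\log d,\qquad\lambda_0\ge z^{-1/2}\ \text{ if }y\le\log d.\tag{4.1}$$

*Proof.* The mean of $U(s)$ is $u(s)=(1+s/2)^{-d/2}$. Hoeffding's variance formula and Gaussian integration give

$$\frac{\operatorname{Var}U(s)}{u(s)^2}\le4\Big[z\Big(1+\frac1{(s+1)(s+3)}\Big)\Big]^{d/2}+4\Big[z^2\Big(1+\frac4{s(s+4)}\Big)\Big]^{d/2}.\tag{4.2}$$

Note that $s^{d/2}U(s)$ is increasing.

*Part (i).* If $z_\infty=1$, take $b=10$. Otherwise let $s_*=z_\infty/(1-z_\infty)$. At $s=s_*$ and $z=z_\infty$, both brackets in (4.2) are less than $1$, because $z_\infty(1+1/s_*)=1$. At the same point, $z/s<(1+s/2)^{-1}$.

Fix $a<b<s_*$ so close to $s_*$ that these three strict inequalities hold at $s=a$. Then $\lambda(b)\to0$ and $U(a)=(1+o_P(1))u(a)$. The terms $(z/a)^{d/2}$ and $\mathbb EU(2a)$ are exponentially smaller than $u(a)$. Hence $V(a)\le-u(a)$ whp.

On the other hand, monotonicity gives

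$$\sup_{s\ge b}U(s)\le\sqrt e\,\sum_{j\ge1}U\big(b(1+1/d)^j\big).$$

Since $u(bt)\le u(b)\,t^{-db/(4+2b)}$ for $t\ge1$, the right side has mean $O(u(b))=o(u(a))$. As $V\ge-2U$, no $s\ge b$ minimizes $V$, whp.

*Part (ii).* For $s\ge z/2$, the right side of (4.2) is at most $8(3z)^{d/2}$. Put $\tau=z^{d/10}$, and cover $[z/2,20]$ by a geometric grid of ratio $1+\tau/d$. It has $O(d\log(1/z)/\tau)$ points. By Chebyshev's inequality, whp $|U-u|\le\tau$ at all of them. Monotonicity then gives $|U-u|\le3\tau$ on $[z/2,20]$. Consequently,

$$|V-m|\le10\tau\ \text{ on }[z/2,10],\qquad m(s)=(z/s)^{d/2}+u(2s)-2u(s).\tag{4.3}$$

For $s\le z/2$ we have $s^{d/2}V(s)\ge1/n-2(z/2)^{d/2}U(z/2)>0$. Together with Lemma 4.1, this shows that $\hat s\in[z/2,10]$ whp.

Up to a constant and a negligible term, $m$ is the normalized mean integrated squared error for a normal density [12]. Differentiation gives

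$$s\,m'(s)=\frac d2\Big(\frac zs\Big)^{d/2}\big(\Psi(s)-1\big),\qquad\Psi(s)=\lambda(s)\,q\Big[\Big(1+\frac s{2+s}\Big)^{d/2+1}-1\Big].$$

All three factors of $\Psi$ increase. Let $s_0$ be the root of $\Psi=1$, let $q_0=s_0/(1+s_0)$, and put $\lambda_0=\lambda(s_0)$. The bounds $\lambda(s)q^2\le\Psi(s)\le(s/z)^{d/2}s$ give

$$s_0>z,\qquad q_0\le z^{d/(d+4)},\qquad\lambda_0\le4z^{-2}.\tag{4.4}$$

For $j=\pm1,\pm2$, define $s_j$ by $\lambda(s_j)=2^j\lambda_0$. Then $s_j\sim s_0$. We have $\Psi\ge2$ on $[s_1,\infty)$ and $\Psi\le1/2$ on $(0,s_{-1}]$.

Integrate $m'$ over $[s_1,s_2]$ and over $[s_{-2},s_{-1}]$, using $(z/s)^{d/2}=(1+s)^{-d/2}/\lambda(s)$. For every $s\notin[s_{-2},s_2]$, this gives

$$m(s)-m(s_0)\ge\tfrac12(z/s_1)^{d/2}\ge2^{-d/2}z^2/16.$$

This eventually exceeds $20\tau$. By (4.3), we may take $s_\pm=s_{\pm2}$.

If $z\ge d^{-3}$, then $s_0\sim z$ by (4.4). The equation $\Psi(s_0)=1$ now gives the first part of (4.1).

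If $y\le\log d$, then (4.4) gives $ds_0\le(1+o(1))\log d$. The bracket in $\Psi(s_0)$ is then at most $d^{1/4+o(1)}\le z^{-1/4-o(1)}$. Since $1/q_0\ge z^{-d/(d+4)}$, the second part follows. ∎

– For superexponential samples, the closest pair competes with the observation nearest to the mode. The next lemma describes both. Part (b) is a high-dimensional analogue of the fact that the closest pair is located according to the density proportional to $f^2$; see [14] for the univariate case.

**Lemma 4.3.** *Suppose $z\to0$.*

*(a) Both $\min_{i\le n}\|X_i\|^2$ and $\min_{i\le n/2}\|X_i\|^2$ equal $(1+o_P(1))\,y/e$.*

*(b) We have $\min_{i\ne j}\|X_i-X_j\|^2=(1+o_P(1))\,2yz/e$. For each $\epsilon>0$ there is $c>0$ such that, whp, every pair with $\|X_i-X_j\|^2\le2(1+c)yz/e$ satisfies $\big|\|X_i\|^2/d-1/2\big|\le\epsilon$.*

*(c) Whp, no ball of squared radius $dz^{3/2}/12$ contains three observations. Whp, no ball of squared radius $dz/40$ contains more than $N=\lceil\log(1/z)\rceil$ observations.*

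*Proof.* For $t\to0$, Stirling's formula gives $\mathbb P(\|X\|^2\le td)=((e+o(1))t)^{d/2}$. Since $n=z^{-d/2}$, this proves (a).

Let $Z$ count the pairs with $\|X_i-X_j\|^2\le2td$, where $t$ is a constant multiple of $z^2$. Then $\mathbb EZ=((e+o(1))t/z^2)^{d/2}$. By (2.5),

$$\operatorname{Var}Z\le\big(1+2n(2et)^{d/2}\big)\mathbb EZ=(1+o(1))\,\mathbb EZ.$$

The first claim in (b) follows.

The midpoint of a pair has law $N(0,I/2)$ and is independent of the difference. Its squared norm deviates from $d/2$ by more than $\epsilon d/2$ with probability at most $2e^{-c_\epsilon d}$. The expected number of close pairs with such a midpoint is at most $2(1+c)^{d/2}e^{-c_\epsilon d}$. This tends to zero for small $c$. A close pair is within distance $o(\sqrt d)$ of its midpoint, so the second claim follows.

For (c), the observations in a ball lie within one diameter of any one of them. By (2.5), the expected numbers of the two forbidden configurations are at most

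$$n^3(ez^{3/2}/3)^d=(e/3)^d\qquad\text{and}\qquad n^{N+1}(ez/10)^{Nd/2}\le(e^2/10)^{Nd/2}.$$

Both tend to zero. ∎

– The following theorem gives the sample size that cross-validation needs.

**Theorem 4.1.** *Let the data be $N(\theta,I_d)$, with $n,d\to\infty$. Put*

$$\ell_n=\frac{n^{2/d}\log d}{d},\qquad c_*=\frac14-\frac1{2e},\qquad E_n=\frac{\|\hat\theta^{\rm CV}-\theta\|^2}{d}.$$

*(i) If $\limsup\ell_n<c_*$, then $1/E_n=O_P(1)$. More precisely, $E_n\to1$ in probability if $\log n=o(d)$, and $E_n\to1/2$ in probability if $(\log n)/d\to\infty$.*

*(ii) If $\liminf\ell_n>c_*$, then $E_n\to0$ in probability.*

*Proof.* Take $\theta=0$. It suffices to treat subsequences along which $z$ converges. When $z\to0$, we may also assume that $y\ge\log d$ throughout or that $y\le\log d$ throughout. All estimates below hold whp.

*Case 1: $z$ has a positive limit.* Then $\ell_n\to0$ and Assumption 3.1 holds. By Lemma 4.2(i) and Theorem 3.1(i), $\hat\theta^{\rm CV}$ is within squared distance $o(d)$ of an observation, and $E_n\ge\delta/2$. If $\log n=o(d)$, then $\|X_i\|^2\sim d$ uniformly in $i$, so $E_n\to1$.

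*Case 2: $z\to0$ and $y\ge\log d$.* Here $\ell_n=(\log d)/y\le1$, and we may assume $\ell_n\to\ell$. Since $\log(1/z)=\log d-\log y$, (4.1) gives

$$\lambda_0=e^{(\ell-1/4+o(1))y},\qquad s_\pm\sim z,\qquad y=o(d).$$

Apply Lemma 2.2 at $s_+$ with $p=d^2$ and $\eta=\gamma=1/d$. The factor in front of $\lambda(s_+)$ tends to $1$. By Lemma 4.3(c), $d^2k_{(3)}(x)\le d^2e^{-y/(25\sqrt z)}\le e^{-y}$. So, for all $x$,

$$S_{\hat s}(x)\le S_{s_+}(x)\le k_{(1)}(x)+k_{(2)}(x)+e^{-y}+5\lambda_0e^{-(1-o(1))\|x\|^2/2}.\tag{4.5}$$

Let $X_i$ and $X_j$ be the nearest and second nearest observations to $x$. Put $\Delta=\|X_i-X_j\|^2/(2s_+)$. By Lemma 4.3(b), $\Delta\ge(1-o(1))y/e$. The triangle inequality gives

$$k_{(1)}(x)+k_{(2)}(x)\le\begin{cases}e^{-1}+e^{-\Delta/4}\le1/2,&\|x-X_i\|^2\ge2s_+,\\[2pt]1+e^{-(\sqrt\Delta-1)^2},&\|x-X_i\|^2<2s_+.\end{cases}\tag{4.6}$$

Suppose first that $\ell<c_*$, that is,

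$$\ell-\frac14-\frac1{2e}<-\frac1e.\tag{4.7}$$

Evaluating $S_{\hat s}$ at a member of the closest pair gives

$$\max_xS_{\hat s}(x)\ge1+e^{-(1/e+o(1))y}.$$

Take $x=\hat\theta^{\rm CV}$. Since $\lambda_0\to0$, (4.5) excludes the first line of (4.6). Thus $\|x-X_i\|^2<2s_+$, and Lemma 4.3(a) gives $\|x\|^2\ge(1-o(1))y/e$.

The last term of (4.5) is therefore at most $e^{(\ell-1/4-1/(2e)+o(1))y}$. By (4.7), both this term and $e^{-y}$ are negligible compared with $e^{-(1/e+o(1))y}$. Hence $\Delta\le(1+o(1))y/e$. Lemma 4.3(b) now gives $\|X_i\|^2\sim d/2$, so $E_n\to1/2$.

Suppose next that $\ell>c_*$, and fix $\epsilon>0$. By (4.5) and (4.6),

$$\sup_{\|x\|^2\ge\epsilon d}S_{\hat s}(x)\le1+e^{-(1/e-o(1))y}.\tag{4.8}$$

Let $X_*$ be the observation of smallest norm among those with index at most $n/2$. Conditionally on $X_*$, the sum $\sum_{j>n/2}k_{s_-}(X_*,X_j)$ has mean

$$\mu\ge\tfrac12\Lambda_{s_-}(X_*)=e^{(\ell-1/4-1/(2e)+o(1))y}.$$

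Its variance is at most $\lambda(s_-/2)\le(2/3)^{d/2}\lambda_0$, which is $o(\mu^2)$ because $y=o(d)$. So $S_{\hat s}(X_*)\ge1+\mu/2$. The reverse of (4.7) holds strictly, so this exceeds the bound (4.8). Hence $E_n<\epsilon$.

*Case 3: $z\to0$ and $y\le\log d$.* Here $\ell_n\ge1$ and $\lambda_0\ge z^{-1/2}$. Chebyshev's inequality gives $S_{\hat s}(0)\ge S_{s_-}(0)\ge\lambda_0/8$.

Apply Lemma 2.2 at $s_+$ with $\eta=1/2$, $\gamma=1/n$ and $p=\lceil d\log(1/z)\rceil$. It gives

$$R_p(x)\le20\lambda_0e^{-\|x\|^2/8}\quad\text{for all }x.$$

We claim that the $p-1$ largest terms add up to $o(\lambda_0)$. If $z\le d^{-3}$, this holds because $p=o(z^{-1/2})$. If $z>d^{-3}$, then $s_+\sim z$, and Lemma 4.3(c) bounds their sum by $N+pe^{-d/90}=o(z^{-1/2})$.

Thus $S_{\hat s}(x)=o(\lambda_0)$ uniformly on $\|x\|^2\ge\epsilon d$, and $E_n<\epsilon$. ∎

## 5. Application to the mode function

We return to the model of [13], in which $d=n$ and the observations are standard normal. By Theorem 3.1, the critical bandwidth satisfies $h^2\sim n/(2\log n)$. If $\lambda$ stays below $1$, the squared error of the kernel mode is $(1+o_P(1))n$. If $\lambda$ stays above $1$, (3.2) shows that the squared error tends to $1$, as it does for the sample mean.

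By Lemma 4.1, both forms of cross-validation choose $h^2<10$. A conjugate gradient method need not find the global maximum, so we also describe the local maxima.

**Theorem 5.1.** *Let $d=n\to\infty$ and let the data be $N(0,I)$. Whp, for every $s\le10$, every local maximizer $x$ of $S_s$ is within distance $e^{-n/50}$ of an observation. In particular, $\|x\|^2=(1+o(1))n$.*

*Proof.* The following standard facts hold whp.

- Uniformly in $i\ne j$, $\|X_i\|^2\sim n$ and $\|X_i-X_j\|^2\sim2n$.
- The data matrix has squared operator norm at most $5n$.
- Every interval of a given fixed length contains $o(n)$ of the numbers $\|X_i\|^2$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, since the $\chi_n^2$ density is $O(n^{-1/2})$.

Put $w_i=k_s(x,X_i)/S_s(x)$. The first and second order conditions are

$$x=\sum_iw_iX_i,\qquad\sum_iw_i(X_i-x)(X_i-x)^T\preceq sI.$$

Suppose that $\|X_i-x\|^2\ge n/4$ for all $i$. The second condition gives $w_i\le40/n$. Hence $\|x\|^2\le5n\sum_iw_i^2\le200$ and $\sum_i\langle x,X_i\rangle^2\le1000n$.

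The indices with $w_i\ge1/(2n)$ carry at least half the weight, so there are at least $n/80$ of them. At least $n/160$ of these also satisfy $|\langle x,X_i\rangle|\le400$. Now

$$\|X_i\|^2=2\langle x,X_i\rangle-2s\log w_i+\text{const},$$

where the constant does not depend on $i$. So $n/160$ squared norms lie in an interval of length $1600+20\log80$. This is a contradiction.

Thus $\|x-X_i\|^2<n/4$ for some $i$. For $j\ne i$ we get $\|x-X_j\|^2\ge0.8n$, and so $w_j\le w_j/w_i\le e^{-n/40}$. The first condition then gives $\|x-X_i\|\le2n^{3/2}e^{-n/40}\le e^{-n/50}$. ∎

The initial points used in [13] are $(0.545,\dots,0.545)$ and $(0.01,\dots,0.01)$. Their squared errors are about $0.30n$ and $10^{-4}n$. Consider the Gaussian kernel with a cross-validated bandwidth and large $n$. Whp, any local maximizer reached by MCB1, MCB2 or another solver is farther from the true mode than these initial points. The cause is the bandwidth, and a better solver cannot remove it.

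## 6. Conclusion

For the Gaussian kernel, densities in $\mathcal F_\kappa$ and $\log n=O(d)$, the kernel mode changes abruptly when the expected peak reaches the height of one observation. For normal data, least squares cross-validation gives an inconsistent mode until $n$ is about $(c_*d/\log d)^{d/2}$. The peak height rule is consistent on the same data whenever $n,d\to\infty$. For $\kappa>1$ it is consistent on the whole class under the weakest possible growth condition on $n$.

The results are asymptotic and statistical, and they do not give a fast method for computing the global maximum. The boundary cases $\lambda(s)\to1$ and $\ell_n\to c_*$ remain open, as does the Epanechnikov kernel also used in [13].
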